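# Weighted Assignments and Efficient Learnability in Multiple Instance Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiple instance regression (MIR), a bag of feature-vectors carries the label of one unknown primary instance. Chauhan et al. [2024] proved a generalization bound for i.i.d. bags, showed that linear MIR is NP-hard to approximate on worst-case bags, and proposed a heuristic that relaxes the primary instance to a weighted average over the bag. We ask what can be learnt efficiently if this relaxation is *all* that is known about the labels. That is, each bag-label is a weighted average of the instance-labels, with hidden weights that may depend adversarially on the bag.

We show that bounded linear regressors are learnable in polynomial time from such i.i.d. bags, for every fixed bag size $k$ and every feature distribution on $\mathbb R^d$. Let $q$ be the largest odd integer not exceeding $k$. Our algorithm reaches instance-level error $\varepsilon$ from $\tilde O(d^{\max\{1,q/2\}})/\varepsilon^{O(k)}$ bags, and tolerates label noise at a level independent of $d$. Under the standard conjecture on noisy XOR, this exponent of $d$ is optimal among noise-tolerant polynomial-time algorithms for every $k$, even in ordinary MIR. In particular, bags of even size have the same exponent as bags with one instance fewer.

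## 1 INTRODUCTION

Supervised regression assumes that every training instance has its own label. When labels are measured or released only for groups, the learner instead receives *bags* of instances with one label per bag, and must still predict the labels of individual instances. In *multiple instance regression* (MIR), due to Ray and Page [2001], the bag-label is the label of one unidentified *primary* instance.

Chauhan et al. [2024] showed that, on i.i.d. bags with a uniformly random primary instance, a small bag-loss implies a small instance-level mean-squared error (mse). They also showed that the bag-loss of linear regressors is NP-hard to approximate on worst-case bags of size two. For training they proposed *Weighted Assignment*, which fits each bag-label by a weighted average of the predictions in the bag. Every bag has its own trainable weights, and a regularizer pushes them towards $\{0,1\}$.

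We take the weights to be the model of the data. Suppose that the instances in a bag are i.i.d., and the bag-label is *some* weighted average of their labels. Equivalently, it lies between the smallest and the largest of them.

> Is this promise enough to learn a linear regressor in polynomial time? If so, how many bags are needed?

The promise covers MIR with any rule for choosing the primary instance. It also covers mean, median and maximum pooling, and attention pooling [Ilse et al., 2018] followed by a linear output. The learner is not told which rule is in use, and the rule may vary from bag to bag.

Some rules hide the instance-labels well. Let $k=3$ and let the instance-labels be unbiased bits. Their XOR always equals one of them, so it is a valid MIR label, yet it is independent of any two of the instances. Copying the bag-label to the instances, or regressing it linearly on the mean feature-vector, then learns nothing.

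We nevertheless answer the first question positively, and determine the exponent of the dimension in the second. Throughout, let
$$q:=\text{the largest odd integer}\le k,\qquad \kappa:=\max\{1,q/2\}.$$

**Theorem 1.1** (learning under arbitrary weights, informal)**.** *Fix $k$. Let $\mathcal D$ be any distribution on $\mathbb R^d$ and $f^*$ a linear regressor with values in $[0,1]$. Suppose each bag consists of $k$ i.i.d. instances from $\mathcal D$, and its label is an arbitrary weighted average of their labels, up to noise of mean square $\varepsilon^{O(k)}$. Then $f^*$ can be learnt to mse $\varepsilon$ in polynomial time from $\tilde O(d^{\kappa})/\varepsilon^{O(k)}$ bags.*

**Theorem 1.2** (optimality of the exponent, informal)**.** *Assume the noisy XOR conjecture. For every $k$, every $a>0$ and every constant positive noise level, no polynomial-time algorithm learns $f^*$ to small constant mse from $d^{\kappa-a}$ bags. This holds even if the weights are $\{0,1\}$-valued.*

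The optimal exponents are therefore as follows.

| Bag size $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Exponent of $d$ | 1 | 1 | 3/2 | 3/2 | 5/2 | 5/2 | 7/2 | 7/2 |

With unlimited computation the exponent is $1$ for every $k$ (Remark 4.3). A gap between statistical and efficient learning thus opens exactly at $k=3$.

### 1.1 PREVIOUS RELATED WORK

The closest algorithmic result is that of Gupta and Saket [2025], who learn linear regressors efficiently when the features are Gaussian and the primary instance is uniformly random. Levien [2026] analyzes EM-type iterations for Gaussian features when the primary instance maximizes a linear score. For bounded regressors, Theorem 1.1 needs neither a distributional assumption nor a selection model, and it does not require a primary instance to exist. To our knowledge, for $k\ge3$ no polynomial-time distribution-free algorithm was known even for MIR with an arbitrary primary instance.

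Several neighbouring models allow general feature distributions. Blum and Kalai [1998] reduce multiple instance classification on i.i.d. bags to learning with noise, using the known OR rule. In the attribution sets of Applebaum et al. [2026] and the hidden correspondences of Chen et al. [2026], the hidden assignment is chosen independently of the features. Wang et al. [2023] give statistical guarantees for discrete labels aggregated by a possibly unknown function.

The threshold $d^{q/2}$ is familiar from planted constraint satisfaction [Feldman et al., 2015] and tensor completion [Barak and Moitra, 2016, Montanari and Sun, 2018]. For Gaussian single-index models, Damian et al. [2024] relate such thresholds to the lowest degree of a polynomial correlated with a function of the label. Our Lemma 3.2 bounds the analogous degree over all bounded label distributions and all weighting rules at once.

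We borrow several techniques:

- estimating the column space of a tensor unfolding without estimating the tensor, as in Montanari and Sun [2018];
- the energy increment argument of Frieze and Kannan [1999];
- the matching loss of Auer et al. [1995];
- threshold rounding of a fractional cover, as in Hochbaum [1982];
- learning by repeatedly labeling and removing a region, as in Blum et al. [1998] and Diakonikolas et al. [2019].

### 1.2 OVERVIEW OF PROOF TECHNIQUES

**Why the odd integer appears.** Scale the instance-labels $G_1,\dots,G_k$ to have range $[-1,1]$ and nonpositive mean. If the bag-label is at the top of this range, then some $G_i$ equals $1$. The polynomial
$$\prod_i(1+G_i)-\prod_i(1-G_i)$$
is therefore nonnegative on such bags, while its unconditional mean is nonpositive. Its terms of even degree cancel, so its degree is $q$. Analyzing the case of equality shows that some function of the bag-label correlates with a multilinear polynomial of degree at most $q$, or with $G_1^2$.

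**Learning to constant accuracy.** A multilinear correlation can be found spectrally from $\tilde O(d^\kappa)$ bags, and a correlation with $G_1^2$ by a convex program from $\tilde O(d)$ bags. Either one gives a partition of the feature space that reduces the variance of the labels or of their squares. Keeping only the bags that fall entirely inside one part gives a problem of the same kind, so we can recurse.

**From constant accuracy to $\varepsilon$.** The preceding step has very poor dependence on its accuracy, so we use it only at constant accuracy, on successively smaller scales. The obstacle is that it requires essentially bounded labels but guarantees only a small mse. We restore boundedness by finding an ellipsoid which contains half of the instances, and such that almost no bag inside it has an extreme label. Each change of scale loses a constant factor in mass, so we reach a region of polynomial mass on which $f^*$ is nearly constant. We label that region, remove it and repeat.

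**Hardness.** The XOR of an odd number of bits equals one of them. Noisy $q$-XOR equations can therefore be presented as MIR bags.

## 2 PRELIMINARIES

### 2.1 NOTATIONS AND PROBLEM DEFINITION

A *bag distribution* $\mathcal P$ is the law of a tuple $(\mathbf x_1,\dots,\mathbf x_k,y)$, where the $\mathbf x_i$ are i.i.d. from a distribution $\mathcal D$ on $\mathbb R^d$ and $y\in[0,1]$. The conditional law of $y$ given the instances is unrestricted. The learner receives independent samples from $\mathcal P$.

For a regressor $f$, let $\Delta_f$ be the distance from $y$ to the interval $[\min_i f(\mathbf x_i),\max_i f(\mathbf x_i)]$. The *weighted assignment loss* is
$$\mathsf{wval}(\mathcal P,f):=\mathbb E\Big[\min_{\mathbf u\ge0,\ \sum_i u_i=1}\Big(y-\sum_i u_if(\mathbf x_i)\Big)^2\Big]=\mathbb E[\Delta_f^2].$$
It is at most the MIR loss $\mathsf{val}_2(\mathcal P,f):=\mathbb E[\min_i(y-f(\mathbf x_i))^2]$. A linear regressor $f(\mathbf x)=\langle\mathbf w,\mathbf x\rangle+w_0$ is *bounded* if it lies in $[0,1]$ almost surely under $\mathcal D$.

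We write $\mathrm{clip}_I$ for projection onto an interval $I$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. For random variables, $\|\cdot\|_p$ is the $L^p$ norm. The notation $O_k(\cdot)$ hides factors depending only on $k$. We count arithmetic operations on reals and treat standard matrix factorizations as polynomial-time primitives.

A random vector $\mathbf z\in\mathbb R^d$ is *$\Lambda$-normalized*, where $\Lambda\ge1$, if $\mathbb E[\mathbf z\mathbf z^\top]\preceq I$ and $\|\mathbf z\|^2\le\Lambda d$ almost surely. We assume $d\ge2$.

### 2.2 USEFUL CONCEPTS AND TOOLS

**Lemma 2.1** (matrix Bernstein; Tropp [2015], Corollary 6.2.1)**.** *Let $X$ be a random $d_1\times d_2$ matrix with $\|X\|\le a$ and $\|\mathbb E XX^\top\|,\|\mathbb E X^\top X\|\le V$. Let $\bar X$ be the mean of $n$ independent copies. With probability $1-\beta$,*
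$$\|\bar X-\mathbb EX\|=O\big(\sqrt{V\ell/n}+a\ell/n\big),\qquad \ell=\log((d_1+d_2)/\beta).$$
*The same bound holds in expectation with $\ell=\log(d_1+d_2)$.*

**Lemma 2.2** (special case of Györfi et al. [2002], Theorem 11.3)**.** *Let $h:\mathbb R^d\to[0,1]$, and let $\hat f$ be the least squares linear fit to $h$ on $n$ i.i.d. points from $\mathcal D$. Then*
$$\mathbb E\,\|\mathrm{clip}_{[0,1]}\hat f-h\|_2^2\le O\Big(\frac{d(1+\log n)}{n}\Big)+8\inf_{f\text{ linear}}\|f-h\|_2^2 .$$

**Lemma 2.3.** *Let $\mathbf z_1,\dots,\mathbf z_k$ be i.i.d., $\Lambda$-normalized and jointly distributed with $y$. Let $T\subseteq[k]$, let $b\ge0$, and let $\psi(t,y)$ be efficiently computable, and convex and $2$-Lipschitz in $t$. Let $\mathcal Q$ be the set of symmetric matrices, or of positive semidefinite matrices, with $\|Q\|_*\le r$, where $r\ge1$. For $a,\beta\in(0,1)$, the function*
$$Q\mapsto\mathbb E\,\psi\Big(\sum_{i\in T}\mathbf z_i^\top Q\mathbf z_i,\ y\Big)+b\|Q\|_*$$
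*can be minimized over $\mathcal Q$ to additive error $a$, with probability $1-\beta$, in polynomial time from $O(k^2r^2\Lambda d\log d/(a\beta)^2)$ samples.*

*Proof.* Subtract $\psi(0,y)$ from the loss, which does not affect the minimization. We apply symmetrization, the contraction inequality [Ledoux and Talagrand, 1991, Theorem 4.12], and the duality of the nuclear and operator norms. The expected supremum over $\mathcal Q$ of the absolute difference between the empirical and true objectives is then
$$O(kr)\cdot\mathbb E\Big\|\frac1n\sum_{j=1}^n\pm\,\mathbf z^{(j)}\mathbf z^{(j)\top}\Big\|,$$
with independent uniform signs and independent copies $\mathbf z^{(j)}$ of $\mathbf z_1$. Lemma 2.1 applies with both parameters equal to $\Lambda d$, and makes this at most $a\beta/3$. By Markov's inequality it suffices to solve the empirical convex program to accuracy $a/3$. ∎

## 3 LEARNING UNDER ARBITRARY WEIGHTED ASSIGNMENTS

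The formal version of Theorem 1.1 is as follows.

**Theorem 3.1.** *For every $k\ge1$ there are a constant $C_k$ and an algorithm with the following property. Let $\varepsilon\in(0,1/2)$, and suppose a bounded linear regressor $f^*$ satisfies $\mathsf{wval}(\mathcal P,f^*)\le\varepsilon^{4k+1}/C_k$. Given*
$$m=\big\lceil C_k\,d^{\kappa}\log^2 d\,/\,\varepsilon^{6k+11}\big\rceil$$
*bags, the algorithm runs in time $\mathrm{poly}(m)$. With probability at least $0.9$ it outputs a linear regressor $\hat f$ such that*
$$\mathbb E_{\mathcal D}\big[(\mathrm{clip}_{[0,1]}\hat f(\mathbf x)-f^*(\mathbf x))^2\big]\le\varepsilon .$$

The constant $C_k$ comes from a compactness argument, and we do not estimate it. We prove the theorem with error $O(\varepsilon)$, which suffices after rescaling $\varepsilon$.

### 3.1 A LOW-DEGREE CORRELATION ALWAYS EXISTS

**Lemma 3.2.** *For every $k$ and $\theta\in(0,1)$ there is $\gamma\in(0,\theta]$ with the following property. Let $(G_1,\dots,G_k,Y)$ take values in $[-1,1]^{k+1}$, where the $G_i$ are i.i.d. with mean $\mu$ and variance at least $\theta$. Suppose that*
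$$\mathbb E\,\mathrm{dist}\big(Y,[\min_iG_i,\max_iG_i]\big)\le\gamma .$$
*Then for some integer $1\le j\le1/\gamma$, at least one of the following holds:*

*(a) $\big|\mathbb E\big[Y^j\prod_{i\in T}(G_i-\mu)\big]\big|\ge\gamma$ for some $T\subseteq[k]$ with $1\le|T|\le q$;*

*(b) $|\mathrm{Cov}(Y^j,G_1^2)|\ge\gamma$.*

*Proof.* Suppose not. Take counterexamples with $\gamma\to0$ and pass to a weakly convergent subsequence of their laws. In the limit, the $G_i$ are i.i.d. with variance at least $\theta$, and $\min_iG_i\le Y\le\max_iG_i$ almost surely. Moreover, the quantities in (a) and (b) vanish for all $j\ge0$.

Let $\mathcal V$ be the span of $G_1^2$ and the multilinear monomials of degree at most $q$. Polynomials in $Y$ are dense in $C[-1,1]$, so
$$\mathbb E[p(\mathbf G)\mid Y]=\mathbb E[p(\mathbf G)]\quad\text{almost surely, for all }p\in\mathcal V.\tag{1}$$
Applying one invertible affine map to all the $G_i$ and to $Y$ preserves $\mathcal V$, and keeps $Y$ between the smallest and largest $G_i$. We may therefore assume that the support of $G_1$ has minimum $-1$ and maximum $1$, and that $\mu\le0$.

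For $t<1$ we have $\Pr[Y>t]\ge\Pr[G_1>t]^k>0$. Let $\nu_t$ be the law of $\mathbf G$ given $Y>t$, and let $\nu$ be a weak limit point of $\nu_t$ as $t\uparrow1$. By (1), $\mathbb E_\nu p=\mathbb Ep$ for all $p\in\mathcal V$. Since $\max_iG_i>t$ under $\nu_t$,
$$\prod_i(1-G_i)=0\qquad\nu\text{-almost surely}.\tag{2}$$

If $k$ is odd, this product belongs to $\mathcal V$. Its mean is $(1-\mu)^k\ge1$, contradicting (2).

If $k$ is even, the polynomial $\prod_i(1+G_i)-\prod_i(1-G_i)$ has degree $k-1=q$ and belongs to $\mathcal V$. By (2) it is nonnegative under $\nu$. Hence $(1+\mu)^k\ge(1-\mu)^k$, which forces $\mu=0$. All multilinear monomials of degree $1,\dots,k-1$ therefore have mean zero under $\nu$. Expanding (2) gives $\mathbb E_\nu\prod_iG_i=-1$, so
$$\prod_iG_i=-1\qquad\nu\text{-almost surely}.\tag{3}$$
It follows that $\mathbb EG_1^2=\mathbb E_\nu G_1^2=1$, so $G_1$ is uniform on $\{-1,1\}$. The event $\mathbf G=(1,\dots,1)$ has probability $2^{-k}$ and forces $Y=1$. It thus has probability at least $2^{-k}$ under each $\nu_t$ and, being closed, under $\nu$. This contradicts (3). ∎

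### 3.2 FINDING A MULTILINEAR CORRELATION

The next lemma needs no moment assumption beyond normalization.

**Lemma 3.3.** *Let $1\le t\le q$. Let $\mathbf z_1,\dots,\mathbf z_t$ be i.i.d., $\Lambda$-normalized and jointly distributed with $\xi\in[-1,1]$. Put $Z=\mathbf z_2\otimes\dots\otimes\mathbf z_t$, with $Z=1$ if $t=1$, and let $A=\mathbb E[\xi\,\mathbf z_1Z^\top]$. Then $\|A\|_F\le1$. Moreover, for $\alpha,\beta\in(0,1/2)$, from*
$$O_k\big(\Lambda^kd^\kappa\log^2(d/\beta)/(\alpha^2\beta)\big)$$
*samples one can compute a symmetric $M$ such that $\|M-AA^\top\|\le\alpha$ with probability $1-\beta$.*

*Proof.* The second moment matrix of $\mathbf z_1\otimes Z$ is at most $I$. Hence $|\langle A,X\rangle|\le\|\mathbf z_1^\top XZ\|_2\le\|X\|_F$ for every $X$, which gives $\|A\|_F\le1$.

Let $\ell=\log(d/\beta)$. We use two independent batches of size $n$, where $n$ is the stated bound with a sufficiently large constant.

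*First batch.* Let $B$ be the empirical mean of $\xi\mathbf z_1Z^\top$. Since $|\xi|\le1$ and $\mathbf z_1$ is independent of $Z$,
$$\mathbb E\|(B-A)A^\top\|_F^2\le\frac1n\,\mathbb E\|\mathbf z_1\|^2\;\mathbb E\|AZ\|^2\le\frac dn .$$
Thus $\|AB^\top-AA^\top\|\le\alpha/2$ with probability $1-\beta/3$. Next apply Lemma 2.1 with $a=(\Lambda d)^{t/2}$ and $V=\max\{d,d^{t-1}\}$. As $n\ge\ell\max\{a,d\}$, with probability $1-\beta/3$,
$$\|B\|^2=O_k(1+\ell d^{t-1}/n).\tag{4}$$

*Second batch.* Condition on $B$ and put $\mathbf b=BZ\in\mathbb R^d$, so that $AB^\top=\mathbb E[\xi\mathbf z_1\mathbf b^\top]$. The vector $\mathbf b$ is independent of $\mathbf z_1$, and $\mathbb E\,\mathbf b\mathbf b^\top\preceq\|B\|^2I$. The event $E=\{\|\mathbf b\|^2>n\|B\|^2\}$ therefore has probability at most $d/n$.

Let $M_0$ be the empirical mean of $\xi\mathbf z_1\mathbf b^\top\mathbf 1_{E^c}$. For unit vectors $\mathbf e,\mathbf e'$, independence and Cauchy–Schwarz give
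$$\mathbb E\big[|\langle\mathbf e,\mathbf z_1\rangle|\,|\langle\mathbf e',\mathbf b\rangle|\,\mathbf 1_E\big]\le\|B\|\sqrt{d/n}.$$
This bounds the bias of $M_0$ in operator norm. Lemma 2.1 applies to $M_0$ with $a=\|B\|\sqrt{\Lambda dn}$ and $V=d\|B\|^2$. Together with (4), it shows that with probability $1-\beta/3$,
$$\|M_0-AB^\top\|^2=O\Big(\|B\|^2\,\frac{\ell^2\Lambda d}{n}\Big)=O_k\Big(\frac{\ell^2\Lambda d}{n}+\frac{\ell^3\Lambda d^{t}}{n^2}\Big)\le\frac{\alpha^2}4,$$
where the last step uses $t\le2\kappa$. Take $M=(M_0+M_0^\top)/2$. ∎

### 3.3 PARAMETERS, CELLS AND COORDINATES

**Parameters.** The following constants depend only on $k$. Put $\rho=1/(32\sqrt k)$ and $J=256k$. Define $\theta$ by $24k\sqrt{2J\theta}=\rho/2$, and take $\gamma$ from Lemma 3.2. Set
$$\alpha=\frac{\gamma^2}{24\cdot4^k},\qquad\zeta=\frac\alpha2,\qquad K=\Big\lceil\frac8\alpha\Big\rceil,\qquad\lambda=\Big(\frac{\alpha}{2K}\Big)^2,$$
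$$N=(2K^2+1)^{\lceil2^{k+1}/(\alpha\gamma)\rceil},\qquad L=\Big\lceil\frac3{\theta\lambda}\Big\rceil,\qquad\tau=\frac\theta{N^L}.$$
The parameters depending on $\varepsilon$ are
$$p_0=\tau\varepsilon^2/2,\qquad\delta=\tau\zeta^4\varepsilon^2,\qquad\eta_0=\tfrac14(\delta/4)^k,$$
and a failure probability $\beta$, equal to $\varepsilon^3$ times a small constant depending on $k$. Note that $\eta_0\le\zeta^2$ and $\zeta\le\gamma\le\theta$.

Write $\Delta=\Delta_{f^*}$. We choose $C_k$ large enough that the hypothesis of Theorem 3.1 gives $\mathbb E\Delta^2\le\eta_0\varepsilon p_0^k$.

**Bounding the features.** Append a constant coordinate, so that $f^*(\mathbf x)=\langle\mathbf w^*,\mathbf x\rangle$. We continue to call the dimension $d$ whenever a coordinate is appended. Draw $n_0=\lceil200d/\varepsilon\rceil$ instances, let $\Gamma$ be the sum of their outer products, and put
$$\mathcal X_0=\{\mathbf x\in\mathrm{range}(\Gamma):\mathbf x^\top\Gamma^+\mathbf x\le1\}.$$

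A fresh instance $\mathbf x\notin\mathcal X_0$ has leverage $\mathbf x^\top(\Gamma+\mathbf x\mathbf x^\top)^+\mathbf x>1/2$ among the $n_0+1$ points. The leverages are exchangeable and sum to at most $d$. Hence the expected mass outside $\mathcal X_0$ is at most $2d/(n_0+1)\le\varepsilon/100$, and $\mathcal D(\mathcal X_0)\ge1-\varepsilon$ with probability $0.99$.

On $\mathcal X_0$, replace $\mathbf x$ by $\big((n_0\Gamma^+)^{1/2}\mathbf x,\,1\big)$. Since $f^*$ is bounded, $\mathbf w^{*\top}\Gamma\mathbf w^*/n_0\le1$. In the new coordinates, for every $c\in[0,1]$,
$$\|\mathbf x\|^2=O(d/\varepsilon),\qquad f^*-c=\langle\mathbf w_c,\mathbf x\rangle\ \text{ for some }\mathbf w_c\text{ with }\|\mathbf w_c\|^2\le2.\tag{5}$$

**Cells.** A *cell* is a subset $R\subseteq\mathcal X_0$ whose membership the algorithm can test. We write $\mathbb E_R$, $\Pr_R$ and $\mathrm{Var}_R$ for conditioning on all instances lying in $R$. Under this conditioning the instances of a bag remain i.i.d. If $\mathcal D(R)\ge p_0$, then
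$$\mathbb E_R\Delta^2\le\eta_0\varepsilon.\tag{6}$$
In that case, rejection sampling yields $n$ bags in $R$ from $O((n+\log(1/\beta))/p_0^k)$ fresh bags, with probability $1-\beta$.

Each procedure below uses fresh bags and a fixed sampling budget. Its guarantee holds with probability $1-O_k(\beta)$, conditionally on the past, whenever its hypotheses hold. The algorithm does not check these hypotheses. A procedure that receives too few bags returns an arbitrary output of the stated form.

**Lemma 3.4.** *Given a cell $R$ with $\mathcal D(R)\ge p_0$, one can compute a linear map $\mathbf x\mapsto\mathbf z$ such that $\mathbf z$ is $\Lambda$-normalized on $R$, with $\Lambda=O_k(\varepsilon^{-2})$. Moreover, for all $c\in[0,1]$ and $s\ge\sqrt\varepsilon$, the function $g=(f^*-c)/s$ can be written as*
$$g=\langle\mathbf v,\mathbf z\rangle\quad\text{with}\quad\|\mathbf v\|^2\le\mathbb E_Rg^2+\zeta^2.\tag{7}$$

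*Proof.* Let $\omega=\zeta^2\varepsilon/10$ and $\Sigma=\mathbb E_R\,\mathbf x\mathbf x^\top$. Let $\hat\Sigma$ be its empirical version on $O_k(d\varepsilon^{-4}\log(d/\beta))$ instances. Lemma 2.1, applied to the outer product of $(\Sigma+\omega I)^{-1/2}\mathbf x$ with itself, gives
$$-\omega(\Sigma+\omega I)\preceq\hat\Sigma-\Sigma\preceq\omega(\Sigma+\omega I).$$
So $W=(\hat\Sigma+\omega I)/(1-\omega)$ satisfies $\Sigma+\omega I\preceq W\preceq(1+4\omega)(\Sigma+\omega I)$.

Put $\mathbf z=W^{-1/2}\mathbf x$, which is normalized as claimed by (5). For $\mathbf v=W^{1/2}\mathbf w_c/s$,
$$s^2\|\mathbf v\|^2\le(1+4\omega)\big(\mathbb E_R(f^*-c)^2+2\omega\big)\le s^2\,\mathbb E_Rg^2+10\omega.$$
Finally, $10\omega\le\zeta^2s^2$. ∎

### 3.4 LEARNING TO CONSTANT ACCURACY

In this subsection the algorithm is given a centre $c\in[0,1]$ and a scale $s\ge\sqrt\varepsilon$. Define
$$g=\frac{f^*-c}{s},\qquad G=\mathrm{clip}_{[-1,1]}\,g,\qquad Y=\mathrm{clip}_{[-1,1]}\,\frac{y-c}{s},$$
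and write $G_i=G(\mathbf x_i)$. Clipping is monotone and $1$-Lipschitz, so
$$\mathrm{dist}\big(Y,[\min_iG_i,\max_iG_i]\big)\le\Delta/s.\tag{8}$$

#### 3.4.1 Splitting a cell

**Lemma 3.5.** *Let $R$ be a cell with $\mathcal D(R)\ge p_0$, $\mathbb E_R(g-G)^4\le\zeta^4$ and $\mathrm{Var}_R(G)\ge\theta$. One can compute a partition $\Pi$ of $R$ into at most $N$ cells such that*
$$\mathrm{Var}_R\big(\mathbb E_R[G\mid\Pi]\big)+\mathrm{Var}_R\big(\mathbb E_R[G^2\mid\Pi]\big)\ge\lambda .$$

*Proof.* All expectations and norms are taken on $R$, and $\mathbf z$ is given by Lemma 3.4. Let $H(t)=t^2/2$ for $|t|\le1$ and $H(t)=|t|-1/2$ otherwise, so that $H'=\mathrm{clip}_{[-1,1]}$.

We build a list of functions of one instance. For each $1\le j\le1/\gamma$, put $\xi=Y^j$ and do the following.

1. For each $T\subseteq[k]$ with $1\le|T|\le q$, apply Lemma 3.3 to $\xi$ and $(\mathbf z_i)_{i\in T}$. Take an orthonormal eigenbasis of the resulting matrix $M$. Add $\langle\mathbf e,\mathbf z\rangle$ to the list for each of its top $\lfloor1/\alpha\rfloor$ eigenvectors $\mathbf e$, or for all of them if there are fewer.
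2. Using Lemma 2.3, minimize
$$\Phi(Q)=\mathbb E\big[H(\mathbf z_1^\top Q\mathbf z_1)-\xi\,\mathbf z_1^\top Q\mathbf z_1\big]+\alpha\|Q\|_*$$
to accuracy $\alpha^2$ over symmetric $Q$ with $\|Q\|_*\le1/\alpha$. For the resulting $\hat Q$, add $H'(\mathbf z^\top\hat Q\mathbf z)$ to the list.

The list has at most $2^{k+1}/(\alpha\gamma)$ members, each with second moment at most $1$. We claim that some member $h$ satisfies
$$|\mathrm{Cov}(h,F)|\ge\alpha\quad\text{for some }F\in\{G,G^2\}.\tag{9}$$
By (6) we have $\mathbb E\Delta/s\le\sqrt{\eta_0}\le\gamma$, so by (8) Lemma 3.2 applies. Let $\xi=Y^j$ for the $j$ that it provides.

*Case (a).* Apply (7) with centre $\mathbb Ef^*$ to write $g-\mathbb Eg=\langle\mathbf v,\mathbf z\rangle$, where $\|\mathbf v\|^2\le\mathrm{Var}(g)+\zeta^2\le4$.

The function $G-\mathbb EG$ has $L^2$ norm at most $1$, and is within $\zeta$ of $\langle\mathbf v,\mathbf z\rangle$ in $L^2$. Expand the product over $T$ and use independence. Replacing each $G_i-\mathbb EG$ by $\langle\mathbf v,\mathbf z_i\rangle$ then changes the product by at most $(1+\zeta)^k-1\le\gamma/2$ in $L^2$. For the matrix $A$ of Lemma 3.3 we obtain $|\mathbf v^\top A\,\mathbf v^{\otimes(|T|-1)}|\ge\gamma/2$, and hence
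$$\mathbf v^\top AA^\top\mathbf v\ge\gamma^2/4^k=24\alpha .$$

Since $\mathrm{tr}(AA^\top)\le1$ and $\|M-AA^\top\|\le\alpha$, Weyl's inequality shows that $M$ has at most $1/\alpha$ eigenvalues above $2\alpha$. Also $\|M\|\le2$. Summing over the listed eigenvectors of $M$,
$$20\alpha\le\mathbf v^\top M\mathbf v\le8\alpha+2\sum_{\mathbf e}\langle\mathbf e,\mathbf v\rangle^2 .$$
Some listed $\mathbf e$ therefore has $|\langle\mathbf e,\mathbf v\rangle|\ge2\alpha$.

Let $\Sigma_z=\mathbb E\,\mathbf z\mathbf z^\top$. We have $0\preceq I-\Sigma_z\preceq I$, and (7) gives $\mathbf v^\top(I-\Sigma_z)\mathbf v\le\zeta^2$. Hence $\|\mathbf v-\Sigma_z\mathbf v\|\le\zeta$. For $h=\langle\mathbf e,\mathbf z\rangle$,
$$|\mathrm{Cov}(h,G)|\ge|\mathrm{Cov}(h,g)|-\zeta=|\mathbf e^\top\Sigma_z\mathbf v|-\zeta\ge2\alpha-2\zeta=\alpha .$$

*Case (b).* By (7), $g=\langle\mathbf v,\mathbf z\rangle$ with $\|\mathbf v\|\le2$. Applying (7) with $s=1$ to $f^*$ and to $f^*-1$ shows that the constant function $1$ equals $\langle\mathbf v_0,\mathbf z\rangle$ with $\|\mathbf v_0\|\le3$. Thus
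$$p:=g^2-\mathbb Eg^2=\mathbf z^\top Q_0\mathbf z,\qquad Q_0=\mathbf v\mathbf v^\top-(\mathbb Eg^2)\,\mathbf v_0\mathbf v_0^\top .$$
As $\|g\|_4\le2$, we have $\|Q_0\|_*\le40$ and $\mathbb Ep^2\le16$.

Since $H(t)-\xi t\ge-1/2$, every $Q$ with $\|Q\|_*>1/\alpha$ has $\Phi(Q)>0=\Phi(0)$. So $\hat Q$ is within $\alpha^2$ of optimal among all symmetric matrices. Put $h=H'(\mathbf z^\top\hat Q\mathbf z)$, and evaluate $h$, $p$, $g$ and $G$ at the first instance of the bag. Because $H'$ is $1$-Lipschitz,
$$-\alpha^2\le\Phi(\hat Q\pm\alpha Q_0)-\Phi(\hat Q)\le\pm\alpha\,\mathbb E[(h-\xi)p]+8\alpha^2+40\alpha^2 .$$
Therefore $|\mathrm{Cov}(h,g^2)-\mathrm{Cov}(\xi,g^2)|\le49\alpha$. Also $\|g^2-G^2\|_2\le\|g-G\|_4\|g+G\|_4\le3\zeta$. It follows that
$$|\mathrm{Cov}(h,G^2)|\ge\gamma-49\alpha-6\zeta\ge\alpha .$$
This proves (9).

*The partition.* Clip each listed $h$ to $[-K,K]$ and round it to the nearest multiple of $1/K$, obtaining $\bar h$. Let $\Pi$ consist of the joint level sets of these functions. It has at most $N$ cells.

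Since $\mathbb Eh^2\le1$, we have $\mathbb E|h-\bar h|\le2/K$. For the pair in (9), $|F-\mathbb EF|\le2$, so $|\mathrm{Cov}(\bar h,F)|\ge\alpha-4/K\ge\alpha/2$. Now $\bar h$ is constant on each cell of $\Pi$ and $|\bar h|\le K$. Cauchy–Schwarz gives $\mathrm{Var}(\mathbb E[F\mid\Pi])\ge(\alpha/2K)^2=\lambda$. ∎

#### 3.4.2 Iterating the split

**Lemma 3.6.** *Let $R$ be a cell with $\mathcal D(R)\ge\varepsilon^2/2$ and $\Pr_R[|g|>1]\le\delta$. One can compute $h:R\to[-1,1]$ such that $\mathbb E_R(g-h)^2\le36k\theta$.*

*Proof.* Start with $\Pi_0=\{R\}$. For $i<L$, obtain $\Pi_{i+1}$ by running the procedure of Lemma 3.5 on every cell of $\Pi_i$.

Call a cell $S$ *heavy* if $\Pr_R[S]\ge\tau$, and *light* otherwise. The light cells of any $\Pi_i$ have total relative mass at most $\tau N^L=\theta$. A heavy cell has $\mathcal D(S)\ge p_0$. Since $|g|\le\varepsilon^{-1/2}$, it also has $\mathbb E_S(g-G)^4\le\delta/(\tau\varepsilon^2)=\zeta^4$.

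Let $V_i=\mathbb E_R\mathrm{Var}(G\mid\Pi_i)$, which is nonincreasing in $i$. If $V_i>3\theta$, then the heavy cells with variance at least $\theta$ have relative mass at least $\theta$. Lemma 3.5 applies to each of them. By the law of total variance, the quantity
$$\mathbb E_R\big[\mathrm{Var}(G\mid\Pi_i)+\mathrm{Var}(G^2\mid\Pi_i)\big]\in[0,2]$$
then falls by at least $\theta\lambda$ in the next step. This cannot happen $L$ times, so $V_L\le3\theta$.

On each $S\in\Pi_L$, let $h$ be the empirical mean of $Y$ over $O_k(\log(1/\beta))$ bags in $S$. If $S$ is heavy, then $|h-\mathbb E_SY|\le\sqrt\theta$ by Hoeffding's inequality. Put $\mu_S=\mathbb E_SG$. By (8), $|Y-\mu_S|\le\max_i|G_i-\mu_S|+\Delta/s$. For heavy $S$, (6) therefore gives
$$(\mathbb E_SY-\mu_S)^2\le2k\,\mathrm{Var}_S(G)+2\eta_0,$$
and so $(h-\mu_S)^2\le4k\,\mathrm{Var}_S(G)+6\theta$. For light $S$ we use $(h-\mu_S)^2\le4$. Altogether,
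$$\mathbb E_R(G-h)^2\le V_L+4kV_L+6\theta+4\theta\le25k\theta .$$
Finally, $\mathbb E_R(g-G)^2\le\delta/\varepsilon\le\theta$, and the triangle inequality completes the proof. ∎

### 3.5 TRIMMING AND CHANGING SCALE

Lemma 3.6 needs a tail bound but returns only an mse bound. The next lemma converts an mse bound back into a tail bound. The mass it discards does not grow as $\delta$ shrinks, which keeps errors from compounding across scales.

**Lemma 3.7.** *Suppose we are given a cell $R$, a centre $c\in[0,1]$ and $\sigma\ge\sqrt\varepsilon$, with $\mathcal D(R)\ge\varepsilon^2$ and $\mathbb E_R(f^*-c)^2\le\sigma^2$. One can compute a cell $R'\subseteq R$ such that*
$$\mathcal D(R')\ge\mathcal D(R)/2\qquad\text{and}\qquad\Pr_{R'}\big[|f^*-c|>4\sqrt k\,\sigma\big]\le\delta .$$

*Proof.* Let $g=(f^*-c)/\sigma$ and $\tilde y=(y-c)/\sigma$. By Lemma 3.4, $g=\langle\mathbf v,\mathbf z\rangle$ with $\|\mathbf v\|^2\le2$. For $Q\succeq0$ with $\mathrm{tr}\,Q\le4$, define
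$$\Psi(Q)=\mathbb E_R\Big(\tilde y^2-\sum_{i=1}^k\mathbf z_i^\top Q\mathbf z_i\Big)_+ .$$
We have $\tilde y^2\le2\sum_ig(\mathbf x_i)^2+2\Delta^2/\sigma^2$, so (6) gives $\Psi(2\mathbf v\mathbf v^\top)\le2\eta_0$. Using Lemma 2.3, find a feasible $\hat Q$ with $\Psi(\hat Q)\le3\eta_0$, and put
$$R'=\{\mathbf x\in R:\mathbf z^\top\hat Q\mathbf z\le8\}.$$
Since $\mathbb E_R\,\mathbf z^\top\hat Q\mathbf z\le\mathrm{tr}\,\hat Q\le4$, Markov's inequality gives $\Pr_R[R']\ge1/2$.

Let $S=R'\cap\{g>4\sqrt k\}$. Suppose all instances of a bag lie in $S$ and $\Delta<\sigma$. Then $\tilde y>4\sqrt k-1\ge3\sqrt k$, so the integrand of $\Psi(\hat Q)$ is at least $9k-8k\ge1$. The instances are independent, so
$$\Pr_R[S]^k\le\Psi(\hat Q)+\Pr_R[\Delta\ge\sigma]\le4\eta_0=(\delta/4)^k .$$
The same argument applies to $R'\cap\{g<-4\sqrt k\}$. Add the two resulting bounds of $\delta/4$ and divide by $\Pr_R[R']$. ∎

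**Lemma 3.8.** *Under the hypotheses of Lemma 3.7, one can compute a cell $R''\subseteq R$ and $c''\in[0,1]$ such that*
$$\mathcal D(R'')\ge\rho^2\,\mathcal D(R)\qquad\text{and}\qquad\mathbb E_{R''}(f^*-c'')^2\le\rho^2\sigma^2 .$$

*Proof.* Obtain $R'$ from Lemma 3.7, and apply Lemma 3.6 to it with $s=4\sqrt k\,\sigma$. The function $\varphi=\mathrm{clip}_{[0,1]}(c+sh)$ is then within $24k\sqrt\theta\,\sigma$ of $f^*$ in $L^2$ on $R'$.

The values of $\varphi$ lie in $[c-s,c+s]\cap[0,1]$, an interval of length at most $2s=J\rho\sigma$. Divide it into $J$ equal subintervals. Using $O_k(\log(1/\beta))$ instances, choose one whose preimage $R''$ under $\varphi$ has $\Pr_{R'}[R'']\ge1/(2J)$. Let $c''$ be its midpoint.

Then $\mathcal D(R'')\ge\mathcal D(R)/(4J)=\rho^2\mathcal D(R)$, and
$$\big(\mathbb E_{R''}(f^*-c'')^2\big)^{1/2}\le\sqrt{2J}\cdot24k\sqrt\theta\,\sigma+\rho\sigma/2=\rho\sigma .\qquad∎$$

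### 3.6 COMPLETING THE PROOF OF THEOREM 3.1

**The algorithm.** Maintain a set $U$ of unlabeled points, initially $\mathcal X_0$. Repeat the following $\lceil(\rho\varepsilon)^{-2}\rceil$ times.

1. Set $(R,c,\sigma)=(U,0,1)$.
2. While $\sigma>\sqrt\varepsilon$, run the procedure of Lemma 3.8 and replace $(R,c,\sigma)$ by $(R'',c'',\rho\sigma)$.
3. Define $h=c$ on $R$, and remove $R$ from $U$.

Set $h=0$ wherever it remains undefined. Output the least squares linear fit to $h$, in the original coordinates, on $O((d/\varepsilon)\log(d/\varepsilon))$ fresh instances.

**Correctness.** There are $O_k(\varepsilon^{-2}\log(1/\varepsilon))\le O_k(\varepsilon^{-3})$ procedure calls. By the choice of $\beta$, with probability $0.99$ every call whose hypotheses hold succeeds.

Consider a round that starts with $\mathcal D(U)\ge\varepsilon$. Step 2 maintains the invariants
$$\mathbb E_R(f^*-c)^2\le\sigma^2,\qquad\mathcal D(R)\ge\varepsilon\sigma^2,$$
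which imply the hypotheses of Lemma 3.8 while $\sigma>\sqrt\varepsilon$. The loop ends with $\rho\sqrt\varepsilon<\sigma\le\sqrt\varepsilon$. The round therefore removes mass at least $\rho^2\varepsilon^2$, and labels it with mse at most $\varepsilon$.

It follows that $\mathcal D(U)$ falls below $\varepsilon$ by the end of the last round. Once this happens, later rounds affect only a set of mass less than $\varepsilon$. The complement of $\mathcal X_0$ has mass at most $\varepsilon$. Since $h$ and $f^*$ lie in $[0,1]$, we obtain $\mathbb E_{\mathcal D}(h-f^*)^2\le3\varepsilon$.

By Lemma 2.2 and Markov's inequality, the clipped output has mse $O(\varepsilon)$ with probability $0.99$. The total failure probability is at most $0.03$.

**Resources.** Recall that $\Lambda=O_k(\varepsilon^{-2})$, $1/\eta_0=O_k(\varepsilon^{-2k})$ and $1/\beta=O_k(\varepsilon^{-3})$. The numbers of bags needed inside a cell are as follows.

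| Step | Bags, up to $O_k(1)$ factors |
|---|---|
| Coordinates (Lemma 3.4) | $d\log d\cdot\varepsilon^{-5}$ |
| Spectral estimate (Lemma 3.3) | $d^\kappa\log^2d\cdot\varepsilon^{-(2k+4)}$ |
| Convex programs (Lemmas 3.5 and 3.7) | $d\log d\cdot\varepsilon^{-(4k+8)}$ |

All other estimates need fewer. Rejection sampling costs a factor $O_k(\varepsilon^{-2k})$, and there are $O_k(\varepsilon^{-3})$ calls. This gives the stated $m$.

Each cell is defined by $O_k(\varepsilon^{-3})$ previously computed linear and quadratic tests. The largest matrices have $O(d^{2\kappa})$ entries. The running time is therefore polynomial in $m$. ∎

## 4 HARDNESS BELOW THE THRESHOLD

**Theorem 4.1.** *Let $k\ge3$, and assume Conjecture 4.2 for arity $q$. For any constants $a,\eta>0$, no polynomial-time algorithm has the following guarantee. Given $d^{\kappa-a}$ bags from any $\mathcal P$ for which a bounded linear $f^*$ satisfies $\mathsf{val}_2(\mathcal P,f^*)\le\eta$, it outputs with probability $0.9$ an efficiently evaluable $h$ with $\mathbb E_{\mathcal D}(h-f^*)^2\le1/(40k)$.*

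Since $\mathsf{wval}\le\mathsf{val}_2$, Theorem 3.1 achieves this guarantee from $O_k(d^\kappa\log^2d)$ bags once $\eta$ is a small enough constant. For $k\le2$ the matching bound $\Omega(d)$ is unconditional. Indeed, if $\mathcal D$ is uniform on the standard basis and the instance-labels are random bits, then $o(d)$ bags leave almost all basis vectors unseen.

A *noisy $q$-XOR equation* for $\mathbf w\in\{0,1\}^d$ is a pair $(T,b)$. Here $T$ is a uniform $q$-subset of $[d]$, and $b$ is $\bigoplus_{i\in T}w_i$, flipped independently with probability $\eta'$. The following assumption is also known as sparse LPN. It goes back to Feige [2002] and Alekhnovich [2003]; see Bresler and Harbuzova [2026] for a recent account.

**Conjecture 4.2** (noisy XOR)**.** *Fix $q\ge3$, $\eta'\in(0,1/2)$ and $a'>0$. No polynomial-time algorithm distinguishes, with constant advantage, between the following two inputs:*

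- *$d^{q/2-a'}$ independent noisy $q$-XOR equations for a uniform secret $\mathbf w$;*
- *the same number of independent pairs $(T,b)$ in which $b$ is a uniform bit independent of $T$.*

*Proof of Theorem 4.1.* We may assume $a<1$. Let $\eta'=\min\{\eta/2,1/10\}$. Let $\mathcal D$ be uniform on the basis vectors $\mathbf e_1,\dots,\mathbf e_d$, and let $f^*(\mathbf x)=\langle\mathbf w,\mathbf x\rangle$.

To make a bag, draw independent uniform indices $i_1,\dots,i_k$. If $i_1,\dots,i_q$ are not distinct, set $y=0$. Otherwise take a fresh equation $(T,b)$, replace $i_1,\dots,i_q$ by a uniformly random ordering of $T$, and set $y=b$. Output $(\mathbf e_{i_1},\dots,\mathbf e_{i_k},y)$. The replacement does not change the law of the indices, so the instances are i.i.d. from $\mathcal D$.

The XOR of $q$ bits always equals one of them. If they all agree, this holds because $q$ is odd, and otherwise both values occur among them. In the planted case, therefore, $\mathsf{val}_2(\mathcal P,f^*)\le\eta'+q^2/d\le\eta$ for large $d$.

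Run the supposed learner, subject to its time bound, and round the values $h(\mathbf e_i)$ to obtain $\hat{\mathbf w}\in\{0,1\}^d$. In the planted case, with probability $0.9$, $\hat{\mathbf w}$ differs from $\mathbf w$ in at most a $1/(10k)$ fraction of the coordinates. It then satisfies a fresh equation with probability at least $1-q/(10k)-\eta'\ge0.8$. In the other case, it satisfies a fresh equation with probability exactly $1/2$.

A constant number of further equations distinguishes the two cases. In total we use $d^{q/2-a}+O(1)\le d^{q/2-a/2}$ equations, contradicting the conjecture. ∎

**Remark 4.3** (the barrier is computational)**.** The bucketing argument of Chauhan et al. [2024] extends to the weighted loss. Suppose $f$ and $f^*$ take values in $[0,1]$ and $\mathbb E(f-f^*)^2\ge\varepsilon$. Put $r=\sqrt{\varepsilon/2}$. After possibly exchanging the two functions, $\Pr[f-f^*\ge r]\ge\varepsilon/4$. For some multiple $t$ of $r/2$, the set $\{f^*\le t,\ f\ge t+r/2\}$ then has mass $\Omega(\varepsilon r)$.

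Every bag inside this set has $\Delta_f+\Delta_{f^*}\ge r/2$. Hence $\mathsf{wval}(\mathcal P,f)+\mathsf{wval}(\mathcal P,f^*)\ge\varepsilon^{O(k)}$. Clipped linear regressors have pseudo-dimension $O(d)$, and the loss is Lipschitz in the $k$ predictions. So exact minimization of the empirical loss learns from $\tilde O(d)/\varepsilon^{O(k)}$ bags.

**Remark 4.4** (dependence on $\varepsilon$)**.** Both exponents of $\varepsilon$ in Theorem 3.1 must grow linearly in $k$. Let $\mathcal D$ put mass $5\varepsilon$ on a point whose label is either $0$ or $1$, and the rest on a point with label $0$. Let the bag-label be the minimum. No hypothesis has mse at most $\varepsilon$ against both targets, yet their bag-labels differ only with probability $(5\varepsilon)^k$.

## 5 CONCLUSION

For i.i.d. bags of any fixed size, bounded linear regressors are learnable in polynomial time under every feature distribution, provided only that each bag-label lies approximately between the extreme instance-labels. Assuming the noisy XOR conjecture, noise-tolerant efficient learning takes $d^{\max\{1,q/2\}+o(1)}$ bags at constant accuracy, where $q$ is the largest odd integer not exceeding the bag size.

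The algorithm is not intended as a practical method, since its constant $C_k$ is not explicit and its exponents of $\varepsilon$ are not optimized. Our lower bound uses a small amount of label noise, so the optimal exponent for exactly noiseless labels remains open. It also remains open whether the guarantee extends to overlapping bags, or to weights chosen after seeing the entire sample.
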